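# How much of the central mean subspace does the martingale difference divergence identify?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The martingale difference divergence of a response given linear projections of $p$ predictors has been used to estimate the central mean subspace. In this article, we ask how much of the subspace is determined by the population values of all these divergences. We assume finite second moments, and that the projections of the standardized predictors onto the subspace and its orthogonal complement are independent. For structural dimensions at most $p/2$, knowing the divergences is equivalent to knowing the modulus of a Fourier transform of the regression function, and the bound $p/2$ is sharp. The missing phase can hide relevant directions. With normal predictors it hides at most one, and we find all regressions in which it does. If $k$ visible predictors have a density proportional to $\exp(-\lambda\|u\|^\alpha)$, $\alpha>1$, and $p$ is large enough, the largest number of normal directions that can be hidden is the number of even monomials in $k$ variables of degree at most $\alpha/(2\alpha-2)$. For predictors with an exponential moment and structural dimensions at most $p/2$, adding the divergences of one linearly perturbed response determines the whole subspace.

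**Keywords and phrases:** Central mean subspace, Identifiability, Martingale difference divergence, Phase retrieval, Sufficient dimension reduction.

## 1. INTRODUCTION

Sufficient dimension reduction replaces a predictor vector $X\in\mathbb R^p$ by a few linear combinations that retain its information about a response $Y$. When the target is the regression function, one looks for a matrix $B$ with

$$E\{Y|X\}=E\{Y|B^TX\}.\tag{1}$$

The smallest column space of such a matrix, when it exists, is the central mean subspace (CMS) of Cook and Li [2]. Its dimension $d_0$ is the structural dimension.

Zhang, Liu, Wu and Fang [16] estimate the CMS by maximizing the martingale difference divergence (MDD, Shao and Zhang [11]) of $Y$ given $A^TX$. They select $d_0$ by comparing the maxima across dimensions. Their method is the conditional mean counterpart of the distance covariance (DCOV) method of Sheng and Yin [12, 13]. Its main assumption, which we call the *independence condition*, is that the projections of the standardized predictors onto the CMS and its orthogonal complement are independent.

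At the population level, both steps see the regression only through the function $A\mapsto\mathrm{MDD}(Y|A^TX)^2$, which we call the *profile*. Does the profile contain the CMS at all? It need not. For standard normal predictors, the responses

$$X_1\qquad\text{and}\qquad X_1\exp(X_2-1/2)\tag{2}$$

have exactly the same profile. We study how much can be lost in this way, and obtain three results under the independence condition.

1. Among regressions with $d_0\le p/2$, the profile is equivalent to the modulus of $s\mapsto E\{(Y-EY)e^{is^TX}\}$. This holds for every predictor law with finite second moments, and it singles out a *visible* part of the CMS. The equivalence fails when $p/2<d_0<p$ (Theorem 1).
2. The largest number of hidden normal directions is an explicit step function of the tail exponent $\alpha$ of the visible predictors. It equals one for $\alpha>4/3$, jumps at $4/3,\ 8/7,\ 12/11,\dots$, and grows without bound with $p$ at $\alpha=1$ (Theorem 2).
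3. If $X$ has an exponential moment and $d_0\le p/2$, the profiles of $Y$ and $Y+b^TX$ determine the CMS. The vector $b$ is read from the first profile (Theorem 3).

The closest earlier results concern the ordering of dependence values. Janson [8] showed that an orthogonal projection can increase DCOV. Liu and Ruan [9] showed that maximizing a kernel dependence measure over feature subsets can discard a relevant feature. In their example the discarded feature still affects the values of the criterion. In (2), no way of processing the values can find the second direction. The Fourier method of Zhu and Zeng [17] works with transforms that retain the phase, so our negative results do not apply to it.

Recovering a function from its Fourier modulus is the phase retrieval problem; see [1, 10] and the survey [5]. From that field we borrow the ambiguities caused by translation and zero flipping, the use of Hadamard factorization, and Gabor's idea [3] of adding a known reference signal. We have not found the reduction in Theorem 1 or the count in Theorem 2 in either literature.

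Section 2 states the identification results. Section 3 treats the structural dimension, and Section 4 gives examples and a comparison with DCOV. Section 5 concludes. Proofs are in the Appendix.

## 2. IDENTIFICATION

### 2.1 A brief review of MDD

We fix the law of $X$, standardized to have mean zero and identity covariance. All responses are square integrable. Write

$$\varphi(s)=Ee^{is^TX},\qquad \psi_Y(s)=E\{(Y-EY)e^{is^TX}\}.$$

The Cauchy–Schwarz inequality gives $|\psi_Y(s)|^2\le \mathrm{Var}(Y)\min(1,\|s\|^2)$. For $a\in\mathbb R^p$, the definition of MDD reads

$$h_Y(a):=\mathrm{MDD}(Y|a^TX)^2=\frac2\pi\int_0^\infty|\psi_Y(ta)|^2\,\frac{dt}{t^2}.\tag{3}$$

By Theorem 1 of [11], with $(X',Y')$ an independent copy of $(X,Y)$,

$$\mathrm{MDD}(Y|A^TX)^2=-E\{(Y-EY)(Y'-EY)\|A^T(X-X')\|\}.\tag{4}$$

Let $A$ have $d$ columns, let $\Theta$ be uniform on the unit sphere of $\mathbb R^d$, and put $\kappa_d=E|\Theta_1|$. Since $\kappa_d\|x\|=E|\Theta^Tx|$,

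$$\mathrm{MDD}(Y|A^TX)^2=\kappa_d^{-1}E\,h_Y(A\Theta).\tag{5}$$

Thus the profile and $h_Y$ determine each other. We call two responses *twins* if they have the same profile.

Nothing is lost by fixing a working dimension $d<p$ and requiring $A^TA=I_d$. Indeed, a continuous even function on a sphere is determined by its averages over great subspheres of codimension one [4], and this applies to $h_Y$ in each subspace of dimension $d+1$.

### 2.2 The visible part of the central mean subspace

For a subspace $\mathcal T$, let $P_{\mathcal T}$ be the orthogonal projection onto it and let $Q_{\mathcal T}=I-P_{\mathcal T}$. We say that $\mathcal T$ *splits* if $P_{\mathcal T}X$ and $Q_{\mathcal T}X$ are independent. Such decompositions are studied in independent subspace analysis [6]. For a splitting $\mathcal T$, consider the identities

$$\psi_Y(s)=\psi_Y(P_{\mathcal T}s)\,\varphi(Q_{\mathcal T}s),\qquad s\in\mathbb R^p,\tag{6}$$

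$$|\psi_Y(s)|=|\psi_Y(P_{\mathcal T}s)|\,|\varphi(Q_{\mathcal T}s)|,\qquad s\in\mathbb R^p.\tag{7}$$

The right side of (6) is the transform $\psi$ of the response $E\{Y|P_{\mathcal T}X\}$. Hence (6) is equivalent to $E\{Y|X\}=E\{Y|P_{\mathcal T}X\}$.

**Proposition 1.** *Sums and intersections of splitting subspaces split. For every $Y$ there are splitting subspaces $\mathcal V_Y\subseteq\mathcal S_Y$ such that a splitting $\mathcal T$ satisfies (6) if and only if $\mathcal T\supseteq\mathcal S_Y$, and satisfies (7) if and only if $\mathcal T\supseteq\mathcal V_Y$. The response $Y^*=E\{Y|P_{\mathcal V_Y}X\}$ is a twin of $Y$, and $\mathcal S_{Y^*}=\mathcal V_Y$.*

Under the independence condition, $\mathcal S_Y$ is the CMS. In particular this is so for normal $X$, where every subspace splits. The subspace $\mathcal S_Y$ remains well defined for discrete predictors, where the CMS may not exist, so we state our results for it.

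We call $\mathcal V_Y$ the *visible subspace*. The directions of $\mathcal S_Y$ orthogonal to it are *hidden*. The next theorem justifies these names.

**Theorem 1.**

*(i) If $\dim\mathcal S_{Y_1}+\dim\mathcal S_{Y_2}\le p$, then $Y_1$ and $Y_2$ are twins if and only if $|\psi_{Y_1}|=|\psi_{Y_2}|$ on $\mathbb R^p$.*

*(ii) If $\dim\mathcal S_Y\le p/2$, then $\mathcal V_Y$ is the intersection of the subspaces $\mathcal S_{Y'}$ over all twins $Y'$ of $Y$ with $\dim\mathcal S_{Y'}\le p/2$.*

*(iii) Let $X$ be normal and $\max(d_1,d_2)<p<d_1+d_2$. There are twins $Y_1,Y_2$, both cubic polynomials in $X$, such that $\mathcal V_{Y_j}=\mathcal S_{Y_j}$ has dimension $d_j$ and $\dim(\mathcal S_{Y_1}\cap\mathcal S_{Y_2})=d_1+d_2-p$.*

In (iii) the visible subspaces differ, so the conclusion of (i) fails. Part (i) is not immediate, because (3) retains only one number from each line through the origin. The proof recovers the radial information by tilting $a$ towards an irrelevant direction.

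### 2.3 Counting the hidden directions

For $k\ge1$ and $\alpha>1$, define

$$J=\Big\lfloor\frac{\alpha}{4(\alpha-1)}\Big\rfloor,\qquad N(k,\alpha)=\sum_{j=0}^{J}\binom{k+2j-1}{2j}.\tag{8}$$

This is the number of monomials in $k$ variables of even degree at most $2J$. Put $N(k,1)=\infty$.

**Theorem 2.**

*(i) Assume that $E\{Y|X\}$ is not constant. Let $\mathcal T$ be a splitting subspace of dimension $k$ with $\mathcal V_Y\subseteq\mathcal T\subseteq\mathcal S_Y$. Let $U$ and $G$ be the coordinates of $X$ in orthonormal bases of $\mathcal T$ and $\mathcal S_Y\cap\mathcal T^\perp$. If $G$ is normal and $E\exp(c\|U\|^\alpha)<\infty$ for some $c>0$ and $\alpha>1$, then*

$$\dim\mathcal S_Y-k\le N(k,\alpha).$$

*(ii) Let the first $k$ coordinates $U$ of $X$ have a density $p_U(u)\ge c\exp(-\lambda\|u\|^\alpha)$, where $c,\lambda>0$ and $\alpha\ge1$. Let the other coordinates be normal and independent of $U$. For every integer $1\le q\le\min\{N(k,\alpha),\,p-k\}$, there is a response satisfying the independence condition whose CMS is $\mathrm{span}(e_1,\dots,e_{k+q})$ and whose visible subspace is $\mathrm{span}(e_1,\dots,e_k)$.*

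The main case of (i) is $\mathcal T=\mathcal V_Y$. A larger $\mathcal T$ can absorb hidden directions that are not normal. For $p_U\propto\exp(-\lambda\|u\|^\alpha)$ and $p\ge k+N(k,\alpha)$, the two parts match. The first values are in Table 1.

*Table 1. The largest number of hidden normal directions.*

| Tail exponent | $k=1$ | General $k$ |
|---|---|---|
| $\alpha>4/3$ | 1 | 1 |
| $8/7<\alpha\le4/3$ | 2 | $1+\binom{k+1}{2}$ |
| $12/11<\alpha\le8/7$ | 3 | $1+\binom{k+1}{2}+\binom{k+3}{4}$ |
| $\alpha=1$ | unbounded | unbounded |

The proof explains the steps. Hidden normal coordinates enter $\psi_Y$ through a phase $\exp\{i\theta(s)^Tt\}$, where $s$ is the frequency of $U$ and $t$ that of $G$. The tails of $U$ force $\theta$ to be an even polynomial of bounded degree, and each of its coefficient vectors can supply one direction.

**Corollary 1.** *Let $X$ be normal and $E\{Y|X\}$ be nonconstant. Then $\dim\mathcal S_Y-\dim\mathcal V_Y\le1$. Equality holds if and only if*

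$$E\{Y|X\}-EY=f(P_{\mathcal T}X)\exp(\gamma^TX)\tag{9}$$

*for some subspace $\mathcal T$, function $f$ and nonzero $\gamma\perp\mathcal T$.*

For normal predictors with $d_0\le p/2$, the profile therefore determines all but at most one direction of the CMS. It determines the whole CMS if the regression function is also known to grow at most polynomially, since (9) is then impossible.

### 2.4 Recovering the hidden directions

Hidden directions become visible when the response is perturbed along a visible one.

**Theorem 3.** *Assume that $E\exp(c\|X\|)<\infty$ for some $c>0$ and that $E\{Y|X\}$ is not constant. Let $b$ be any maximizer of $h_Y$ on the unit sphere. Then*

$$\mathcal S_Y=\mathcal V_Y+\mathcal V_{Y+b^TX}.$$

*Consequently, among responses with $\dim\mathcal S_Y\le p/2$, the profiles of $Y$ and $Y+b^TX$ determine $\mathcal S_Y$.*

The theorem needs neither a density for $X$ nor smoothness of the regression function. The second response is computed from the observed variables.

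## 3. THE STRUCTURAL DIMENSION

Let $\mathrm{MDD}_n^2$ be the unbiased sample version of (4), and let $\hat\Sigma$ be the sample covariance matrix. The estimator $\hat d$ of [16] minimizes

$$G_n(d)=-\log\max_{B^T\hat\Sigma B=I_d}\mathrm{MDD}_n(Y|B^TX)^2+C_nd,\qquad 1\le d\le p.$$

The best choice of the penalty $C_n$ is left open there. By (2), no function of the profile equals $d_0$ in every model. For this criterion we can say more.

**Proposition 2.** *Let $X\sim N(0,I_p)$ with $p\ge3$, and let $Y=X_1\exp(X_2-1/2)+\varepsilon$ with an independent standard normal $\varepsilon$, so that $d_0=2$. For every $A$ with $A^TA=I_d$,*

$$\mathrm{MDD}(Y|A^TX)^2=\frac{\|A^Te_1\|^2}{\sqrt\pi\,d\,\kappa_d}.\tag{10}$$

*Moreover, $P\{\hat d=1\}\to1$ for every sequence $C_n\ge0$, random or not.*

Here every plane containing $e_1$ maximizes (10) for $d=2$, and the line spanned by $e_1$ has a larger value. Thus Propositions 1 and 2(i) and Theorem 2 of [16] do not hold as stated.

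Their proofs use that shrinking the distance in (4) decreases the expectation. This can fail, because $(Y-EY)(Y'-EY)$ takes both signs. For $d_0=1$ the shrinking is only a change of scale, and their Proposition 1 is correct; see Lemma 1(a) below.

## 4. EXAMPLES AND A COMPARISON WITH DCOV

All values in this section are exact population quantities.

**Example 1.** For $Y$ in Proposition 2, $h_Y(a)=a_1^2/\sqrt\pi$ on the unit sphere, so we may take $b=e_1$. Then $\psi_{Y+X_1}(s)=is_1(1+e^{is_2})e^{-\|s\|^2/2}$, and

$$h_{Y+X_1}(a)=\frac{2a_1^2}{\sqrt\pi}\big(1+e^{-a_2^2/4}\big),\qquad\|a\|=1.$$

The second direction now affects the profile. However, (5) shows that $\mathrm{span}(e_1,e_3)$ has a larger MDD than the CMS. Theorem 3 uses the whole of the second profile, and its maximizer does not suffice.

**Example 2.** Let $X$ have independent coordinates, with $X_2,\dots,X_d$ standard exponential and the rest standard normal. Centring them would not change any profile. Since

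$$E\{(2X_j-1)e^{itX_j}\}=\frac{1+it}{1-it}\,Ee^{itX_j},\qquad 2\le j\le d,$$

the response $X_1\prod_{j=2}^d(2X_j-1)$ is a twin of $X_1$. Its CMS has dimension $d$, and only one direction is visible. Thus normality of $G$ cannot be dropped from Theorem 2(i).

Similarly, a Poisson(1) variable satisfies $E\{X_je^{itX_j}\}=e^{it}Ee^{itX_j}$. With such predictors, $X_1X_2\cdots X_d$ is a twin of $X_1$. Both predictor laws occur in the simulation designs of [16].

**Example 3.** For $X\sim N(0,I_3)$, the twins in Theorem 1(iii) are

$$X_1(2X_1^2+4X_2^2-7)\qquad\text{and}\qquad X_1(2X_1^2+4X_3^2-7).$$

If a fourth, irrelevant normal predictor is appended, their profiles differ by Theorem 1(i).

The ambiguity in Corollary 1 has no counterpart for DCOV [14]. Write $\mathcal S_{Y|X}$ for the central subspace, the smallest $\mathcal T$ such that $Y$ and $X$ are independent given $P_{\mathcal T}X$.

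**Proposition 3.** *Let $X$ be normal and $\dim\mathcal S_{Y_1|X}+\dim\mathcal S_{Y_2|X}\le p$. If $\mathrm{DCOV}(Y_1,a^TX)=\mathrm{DCOV}(Y_2,a^TX)$ for all unit vectors $a$, then $\mathcal S_{Y_1|X}=\mathcal S_{Y_2|X}$.*

The reason is that DCOV is built from conditional probabilities. These are bounded and cannot carry the exponential factor in (9).

## 5. CONCLUSIONS

Under the independence condition and for $d_0\le p/2$, identifying the CMS from its MDD profile is a phase retrieval problem. The tails of the visible predictors give a sharp bound on the number of hidden normal directions. Under an exponential moment, one perturbed response removes the ambiguity.

Our positive results concern population identification. We have not derived an estimator or a convergence rate from Theorem 3. A sharp count of hidden directions for general non-normal laws also remains open.

## APPENDIX

We write $P_j,Q_j$ for the projections associated with $\mathcal T_j$. The letter $C$ denotes a finite constant that may change between occurrences. On complex vectors, $\|\cdot\|$ is the Hermitian norm and $T$ is the transpose without conjugation.

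**Proof of Proposition 1.** A subspace splits if and only if $\varphi(s)=\varphi(Ps)\varphi(Qs)$ for its projections $P,Q$. Let $\mathcal T_1,\mathcal T_2$ split, and let $f$ be continuous with $f(s)=f(P_js)\varphi(Q_js)$ for $j=1,2$. Put $R=P_2P_1$. Iteration gives

$$f(s)=f(R^ns)\,\Pi_n(s),\qquad \Pi_n(s)=\prod_{l=0}^{n-1}\varphi(Q_1R^ls)\,\varphi(Q_2P_1R^ls).\tag{A.1}$$

Let $P,Q$ be the projections for $\mathcal T_1\cap\mathcal T_2$. Then $\Pi_n(s)=\Pi_n(Qs)$, and $R^n\to P$ by von Neumann's theorem on alternating projections. Applying (A.1) to $f=\varphi$ at $Qs$ shows that $\Pi_n(s)\to\varphi(Qs)$. Hence $f(s)=f(Ps)\varphi(Qs)$.

Taking $f=\varphi$, we see that the intersection splits. Orthogonal complements of splitting subspaces split, so the sum does too.

Taking $f=\psi_Y$, we see that the splitting subspaces satisfying (6) are closed under intersection. They include $\mathbb R^p$, so there is a smallest one, $\mathcal S_Y$. The same argument with absolute values gives $\mathcal V_Y$. Since (6) implies (7), $\mathcal V_Y\subseteq\mathcal S_Y$.

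Next suppose that $f(s)=f(P_1s)\varphi(Q_1s)$ and that $\mathcal T\supseteq\mathcal T_1$ splits. For $s\in\mathcal T$ and $t\perp\mathcal T$ we have $Q_1s\in\mathcal T$, so

$$f(s+t)=f(P_1s)\varphi(Q_1s+t)=f(P_1s)\varphi(Q_1s)\varphi(t)=f(s)\varphi(t).\tag{A.2}$$

This also holds with $|\varphi|$ or $|\varphi|^2$ in place of $\varphi$. Thus (6) and (7) pass to larger splitting subspaces.

Finally, (7) gives $|\psi_{Y^*}|=|\psi_Y|$. So $Y^*$ is a twin of $Y$, and $\mathcal V_Y=\mathcal V_{Y^*}\subseteq\mathcal S_{Y^*}\subseteq\mathcal V_Y$. □

The following lemma is the main step towards Theorem 1.

**Lemma 1.** *For $j=1,2$, let $\mathcal T_j$ split. Let $W_j$ be continuous on $\mathbb R^p$, with*

$$0\le W_j(s)\le C\min(1,\|s\|^2),\qquad W_j(s)=W_j(P_js)|\varphi(Q_js)|^2.$$

*Put $H_j(a)=\int_0^\infty W_j(ta)t^{-2}dt$.*

*(a) If $W_j\not\equiv0$, every maximizer of $H_j$ on the unit sphere lies in $\mathcal T_j$.*

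*(b) If $\dim\mathcal T_1+\dim\mathcal T_2\le p$ and $H_1=H_2$ on the unit sphere, then $W_1=W_2$.*

*Proof.* The function $H_j$ is continuous, and $H_j(ra)=rH_j(a)$ for $r\ge0$. If $W_j\not\equiv0$, its maximum $M$ on the sphere is positive. At a maximizer $a$,

$$M=H_j(a)\le H_j(P_ja)\le\|P_ja\|M.$$

Hence $\|P_ja\|=1$, which proves (a).

In (b), $H_1=H_2$ everywhere by homogeneity. If both vanish, so do $W_1$ and $W_2$. Otherwise (a) gives $\mathcal T_1\cap\mathcal T_2\ne\{0\}$. The splitting subspace $\mathcal T=\mathcal T_1+\mathcal T_2$ then has dimension less than $p$.

Fix a unit vector $v\perp\mathcal T$ and a vector $s\in\mathcal T$. For $t>0$, put

$$D(t)=\frac{W_1(ts)-W_2(ts)}{t^2},\qquad \eta(t)=1-|\varphi(tv)|^2.$$

Then $|D(t)|\le C\min(1,t^{-2})$ and $0\le\eta(t)\le\min(1,t^2)$. Also $\eta\not\equiv0$, because $v^TX$ has variance one. By (A.2), the equalities $H_1(s)=H_2(s)$ and $H_1(s+rv)=H_2(s+rv)$ give

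$$\int_0^\infty D(t)\,\eta(rt)\,dt=0,\qquad r>0.$$

For $0<z<1$, multiply by $r^{-1-z}$ and integrate over $r$. Fubini's theorem yields

$$\int_0^\infty\eta(r)r^{-1-z}dr\cdot\int_0^\infty D(t)t^zdt=0.$$

The first factor is finite and positive. The second is holomorphic in $|\mathrm{Re}\,z|<1$, so it vanishes throughout this strip. On the imaginary axis it is the Fourier transform of the integrable function $x\mapsto e^xD(e^x)$. Therefore $D\equiv0$.

Thus $W_1=W_2$ on $\mathcal T$, and (A.2) extends the equality to $\mathbb R^p$. □

**Proof of Theorem 1.** In (i), equal moduli give equal profiles by (3) and (5). The converse is Lemma 1(b) with $W_j=|\psi_{Y_j}|^2$ and $\mathcal T_j=\mathcal S_{Y_j}$.

In (ii), each admissible twin satisfies $\mathcal S_{Y'}\supseteq\mathcal V_{Y'}=\mathcal V_Y$ by (i). The twin $Y^*$ attains equality.

For (iii), put $k=d_1+d_2-p$ and $q_j=d_j-k$. These numbers are positive and $k+q_1+q_2=p$. Partition $X=(X^{(0)},X^{(1)},X^{(2)})$ into blocks of sizes $k,q_1,q_2$, and partition other vectors in the same way. Define

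$$Y_j=X_1\{2\|X^{(0)}\|^2+4\|X^{(j)}\|^2-2k-4q_j-1\}.$$

For a polynomial $f$, we have $E\{f(X)e^{is^TX}\}=e^{-\|s\|^2/2}Ef(X+is)$. Hence

$$\psi_{Y_j}(s)=is_1\{3-w_j(s)\}e^{-\|s\|^2/2},\qquad w_j(s)=2\|s^{(0)}\|^2+4\|s^{(j)}\|^2.$$

For a unit vector $a$, (3) gives

$$h_{Y_j}(a)=\frac{2a_1^2}{\pi}\int_0^\infty\{3-t^2w_j(a)\}^2e^{-t^2}dt=\frac{a_1^2}{\sqrt\pi}\Big[6+\frac34\{w_j(a)-2\}^2\Big].$$

On the unit sphere $w_1(a)+w_2(a)=4$, so $h_{Y_1}=h_{Y_2}$.

Clearly $\mathcal S_{Y_j}$ lies in the span of blocks $0$ and $j$. If $v\perp\mathcal V_{Y_j}$, the real polynomial $s_1\{3-w_j(s)\}$ has constant modulus along every line parallel to $v$, so it is constant along these lines. Its linear part gives $v_1=0$, and its cubic part then gives $w_j(v)=0$. Thus $\mathcal V_{Y_j}$ and $\mathcal S_{Y_j}$ both equal that span. □

**Proof of Theorem 2(i).** Put $q=\dim\mathcal S_Y-k$, which we may assume positive, and $\rho=\alpha/(\alpha-1)$. The vectors $U$, $G$ and $Q_{\mathcal S_Y}X$ are mutually independent. Write $m(U,G)=E\{Y|X\}-EY$, and define

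$$F(s,t)=e^{t^Tt/2}E\{m(U,G)e^{is^TU+it^TG}\},\qquad f(s)=F(s,0).$$

The function $F$ is entire on $\mathbb C^k\times\mathbb C^q$. Young's inequality gives $2\|s\|\|U\|\le c\|U\|^\alpha+C\|s\|^\rho$. Together with the Cauchy–Schwarz inequality, this yields

$$\log|F(s,t)|\le C(1+\|s\|^\rho)+\|t\|^2/2.\tag{A.3}$$

By (7), $|F(s,t)|=|f(s)|$ at real arguments. Since $m\ne0$, we can choose a real $s_0$ with $f(s_0)\ne0$. At real arguments we also have $\overline{F(s,t)}=F(-s,-t)$. Analytic continuation gives

$$F(s,t)F(-s,-t)=f(s)f(-s)\quad\text{on }\mathbb C^k\times\mathbb C^q.\tag{A.4}$$

*Step 1: the phase is at most quadratic in $t$.* Let $\Omega=\{s\in\mathbb C^k:f(s)f(-s)\ne0\}$. This set is open, dense and symmetric, and it contains $s_0$. For $s\in\Omega$, the function $F(s,\cdot)$ has no zeros by (A.4), and has order at most two by (A.3). Hadamard's theorem, applied on lines through the origin, gives

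$$F(s,t)=f(s)\exp\{i\theta(s)^Tt+t^T\Lambda(s)t\},$$

with $\Lambda(s)$ symmetric. Here

$$i\theta=\nabla_tF(\cdot,0)/f,\qquad 2\Lambda=\nabla_t^2F(\cdot,0)/f+\theta\theta^T.$$

Both functions are holomorphic on $\Omega$ and meromorphic on every complex line through $s_0$. By (A.4), $\theta$ is even and $\Lambda$ is odd.

*Step 2: the quadratic term vanishes.* Replace $t$ by $rt$ in (A.3) and let $r\to\infty$. This gives $\mathrm{Re}\{t^T\Lambda(s)t\}\le\|t\|^2/2$ for all complex $t$. Multiplying $t$ by a unimodular scalar gives the same bound for $|t^T\Lambda(s)t|$. Thus $\Lambda$ is bounded on $\Omega$.

On each complex line through $s_0$ its singularities are removable, so it is constant there by Liouville's theorem. Hence $\Lambda$ is constant on $\Omega$. Being odd, it is zero.

*Step 3: the linear coefficient is a polynomial.* Take $t=\overline{i\theta(s)}$ in (A.3). We obtain

$$\|\theta(s)\|^2\le C(1+\|s\|^\rho)-2\log|f(s)|,\qquad s\in\Omega.\tag{A.5}$$

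Fix $\omega\in\mathbb C^k$ and put $\vartheta(z)=\theta(s_0+z\omega)$. Near a zero of $z\mapsto f(s_0+z\omega)$, the right side of (A.5) grows only logarithmically. So $\vartheta$ has no poles, and $\vartheta(z)=\sum_n\vartheta_nz^n$ is entire.

By Jensen's formula, the average of $\log|f(s_0+z\omega)|$ over $|z|=r$ is at least $\log|f(s_0)|$. Averaging (A.5) over this circle gives

$$\sum_n\|\vartheta_n\|^2r^{2n}=O(r^\rho),\qquad r\to\infty.$$

Hence $\vartheta_n=0$ for $n>\rho/2$. Since $\omega$ is arbitrary, $\theta$ is a polynomial of degree at most $\rho/2$. It is even, so its degree is at most $2\lfloor\rho/4\rfloor=2J$. Its coefficients are real, because $|\exp\{i\theta(s)^Tt\}|=1$ for all real $t$ and all real $s$ near $s_0$.

*Step 4: counting.* By continuity,

$$F(s,t)=f(s)\exp\{i\theta(s)^Tt\}\quad\text{for all }s,t.\tag{A.6}$$

Let $\mathcal H\subseteq\mathbb R^q$ be the span of the coefficient vectors of $\theta$. Then $\dim\mathcal H\le N(k,\alpha)$ and $F(s,t)=F(s,P_{\mathcal H}t)$. Since $G$ is standard normal, $\mathcal T\oplus\mathcal H$ splits and satisfies (6). It therefore contains $\mathcal S_Y$, so $q\le N(k,\alpha)$. □

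**Proof of Theorem 2(ii).** If $\alpha>1$, take $J$ from (8). If $\alpha=1$, take $J\ge1$ so large that there are at least $q$ even monomials of degree at most $2J$. In both cases $4J(\alpha-1)\le\alpha$. Let $G=(X_{k+1},\dots,X_{k+q})$.

*Step 1: construction.* If $J=0$, then $q=1$. In this case put $\theta\equiv1$, and let $w$ be the Fourier transform of a nonzero, real, smooth, radial function with compact support and integral zero.

If $J\ge1$, choose distinct monomials $s^{\nu_1},\dots,s^{\nu_q}$ of even degree at most $2J$. For a constant $\delta>0$ to be fixed below, put

$$w(s)=(s^Ts)\exp\{-\delta(s^Ts)^{2J}\},\qquad \theta(s)=\sqrt{\delta/(4q)}\,(s^{\nu_1},\dots,s^{\nu_q})^T.$$

In either case define

$$g(u,x)=(2\pi)^{-k}\int_{\mathbb R^k}e^{-is^Tu}w(s)\exp\{\theta(s)^Tx-\theta(s)^T\theta(s)/2\}\,ds,\tag{A.7}$$

and let $Y=g(U,G)/p_U(U)$. Since $w$ and $\theta$ are real and even on $\mathbb R^k$, the function $g$ is real and is even in $u$.

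*Step 2: square integrability.* For $J=0$, $g$ is a compactly supported function of $u$ times $e^{x-1/2}$, so $EY^2<\infty$.

Let $J\ge1$. By homogeneity and compactness of the unit sphere of $\mathbb C^k$, there is a constant $C_0$, independent of $\delta$, with

$$\mathrm{Re}\,(s^Ts)^{2J}\ge\tfrac12\|s\|^{4J}-C_0\|\mathrm{Im}\,s\|^{4J}.$$

Also $\|\theta(s)\|^2\le\frac\delta4(1+\|s\|^{4J})$. Consequently,

$$|w(s)|e^{\|\theta(s)\|^2}\le C\exp\{-\tfrac\delta8\|\mathrm{Re}\,s\|^{4J}+C_0\delta\|\mathrm{Im}\,s\|^{4J}\}.\tag{A.8}$$

The last factor in (A.7) has modulus at most $\exp(\|x\|^2/2+\|\theta\|^2)$. So (A.8) allows us to move the contour to $\mathbb R^k-i\xi$ for any real $\xi$.

For complex $\theta$, the random variable $\exp(\theta^TG-\theta^T\theta/2)$ has $L^2$ norm $e^{\|\theta\|^2/2}$. Minkowski's inequality and (A.8) now give

$$\{Eg(u,G)^2\}^{1/2}\le C\exp\{C_0\delta\|\xi\|^{4J}-\xi^Tu\}.$$

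For $u\ne0$, take $\xi=\lambda\|u\|^{\alpha-2}u$. Then $\xi^Tu=\lambda\|u\|^\alpha$ and $\|\xi\|^{4J}\le\lambda^{4J}(1+\|u\|^\alpha)$. Fix $\delta$ so that $C_0\delta\lambda^{4J}\le\lambda/4$. It follows that

$$EY^2=\int\frac{Eg(u,G)^2}{p_U(u)}\,du\le C\int e^{-\lambda\|u\|^\alpha/2}du<\infty.$$

*Step 3: the visible subspace.* Fourier inversion in (A.7) gives

$$E\{Ye^{is^TU+it^TG}\}=w(s)\exp\{i\theta(s)^Tt-\|t\|^2/2\}.\tag{A.9}$$

In particular $EY=w(0)=0$. Taking moduli shows that $\mathcal V_Y\subseteq\mathrm{span}(e_1,\dots,e_k)$.

If the inclusion were strict, (7) and $\psi_Y(0)=0$ would force $w$ to vanish on a line through the origin. This is impossible, since $w$ is radial and not identically zero.

*Step 4: the CMS.* The density of $X$ is positive. So the CMS exists, and its orthogonal complement consists of the directions along which the regression function is almost everywhere translation invariant. The last $p-k-q$ coordinates are such directions. Let $(v_1,v_2)\in\mathbb R^k\times\mathbb R^q$ be another. We show that it is zero.

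For every $\tau\in\mathbb R$, there is a positive function $r$ with

$$g(u+\tau v_1,x+\tau v_2)=r(u)g(u,x)\quad\text{almost everywhere.}$$

Evenness in $u$ gives $g(u-\tau v_1,x+\tau v_2)=r(-u)g(u,x)$ as well. Thus $g(u+\tau v_1,\cdot)$ and $g(u-\tau v_1,\cdot)$ are positive multiples of each other for almost every $u$.

Put $g_0(u)=Eg(u,G)$, which is the inverse Fourier transform of $w$. By continuity,

$$g_0(u+\tau v_1)\,g_0(u-\tau v_1)\ge0\quad\text{for all }u,\tau.$$

But $g_0$ is radial, nonzero and has integral zero. It therefore takes both signs on every line through the origin. Hence $v_1=0$.

Invariance along $(0,v_2)$ and (A.9) now imply $\theta(s)^Tv_2=0$ wherever $w(s)\ne0$. The components of $\theta$ are linearly independent polynomials, so $v_2=0$. The CMS is thus $\mathrm{span}(e_1,\dots,e_{k+q})$, and this subspace splits. □

**Proof of Corollary 1.** Apply Theorem 2(i) with $\mathcal T=\mathcal V_Y$ and $\alpha=2$, so that $J=0$ and $N=1$. If a direction is hidden, $\theta$ in (A.6) is a nonzero real constant $\gamma$. Uniqueness of Fourier transforms gives

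$$m(U,G)=E\{m(U,G)|U\}\exp(\gamma^TG-\|\gamma\|^2/2),$$

which is (9).

Conversely, (9) gives $\psi_Y(s)=\psi_Y(P_{\mathcal T}s)\varphi(Q_{\mathcal T}s)e^{i\gamma^Ts}$. So $\mathcal T$ satisfies (7) but not (6), and $\mathcal V_Y\ne\mathcal S_Y$. □

**Proof of Theorem 3.** Lemma 1(a), with $W_1=|\psi_Y|^2$ and $\mathcal T_1=\mathcal V_Y$, gives $b\in\mathcal V_Y$. Put $\tilde Y=Y+b^TX$. Then $\mathcal S_{\tilde Y}\subseteq\mathcal S_Y$. Hence $\mathcal T=\mathcal V_Y+\mathcal V_{\tilde Y}$ is a splitting subspace of $\mathcal S_Y$, and it satisfies (7) for both responses.

Let $\chi(s)=E\{b^TXe^{is^TX}\}$, so that $\psi_{\tilde Y}=\psi_Y+\chi$. Since $b\in\mathcal T$, we have $\chi(s+t)=\chi(s)\varphi(t)$ for $s\in\mathcal T$ and $t\perp\mathcal T$. The derivative of $\chi$ at zero in the direction $b$ equals $i$. So $\chi\ne0$ on a nonempty open subset $O$ of $\mathcal T$.

Choose an open ball $O'$ about zero in $\mathcal T^\perp$ on which $\varphi\ne0$. For fixed $s\in O$, the function $R(t)=\psi_Y(s+t)/\varphi(t)$ on $O'$ satisfies

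$$|R(t)|=|\psi_Y(s)|,\qquad |R(t)+\chi(s)|=|\psi_Y(s)+\chi(s)|.$$

Two circles with distinct centres have at most two common points. Since $R$ is continuous and $O'$ is connected, $R(t)=R(0)=\psi_Y(s)$.

Thus (6) holds on the open set $O+O'$. Both of its sides are real analytic by the exponential moment assumption, so it holds everywhere. This proves $\mathcal S_Y=\mathcal T$.

If $\dim\mathcal S_Y\le p/2$, the same bound holds for $\tilde Y$. By Theorem 1(i), the two profiles then determine the two summands. □

**Proof of Proposition 2.** Here $\psi_Y(s)=is_1e^{is_2}e^{-\|s\|^2/2}$. So $h_Y(a)=a_1^2/\sqrt\pi$ on the unit sphere, and (5) gives (10).

The maximum of (10) is $M_d=(\sqrt\pi\,d\kappa_d)^{-1}$. For $d\ge2$ we have $d\kappa_d=E\sum_j|\Theta_j|>1$, so $0<M_d<M_1$.

The statistic $\mathrm{MDD}_n(Y|B^TX)^2$ is a U-statistic of order four [15]. It is the average, over distinct indices $i,j,k,l$, of

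$$\|B^T(X_i-X_j)\|(\Psi_{ij}-2\Psi_{ik}+\Psi_{kl}),\qquad \Psi_{ij}=(Y_i-Y_j)^2/2.$$

This kernel is Lipschitz in $B$ with an integrable constant. The strong law for U-statistics and a finite covering give uniform convergence on compact sets of $B$. Since $\hat\Sigma\to I_p$, the sample maxima converge almost surely to $M_d$. Therefore

$$G_n(d)-G_n(1)\ge\log(M_1/M_d)+o_p(1),\qquad d\ge2,$$

whenever $C_n\ge0$, and the claim follows. □

**Proof of Proposition 3.** Let $\psi_{j,y}$ be the transform $\psi$ of the response $1\{Y_j\le y\}$, and put $W_j(s)=\int|\psi_{j,y}(s)|^2dy$. Plancherel's theorem in the response variable turns the definition of DCOV into

$$\mathrm{DCOV}(Y_j,a^TX)^2=\frac4\pi\int_0^\infty W_j(ta)\,t^{-2}dt.$$

The function $y\mapsto\mathrm{Var}(1\{Y_j\le y\})$ is integrable. Hence $W_j$ satisfies the assumptions of Lemma 1 with $\mathcal T_j=\mathcal S_{Y_j|X}$, and $W_1=W_2$.

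Take a unit vector $v\perp\mathcal T_2$ and any $s\perp v$. Then $W_1(s+tv)=W_1(s)e^{-t^2}$. For a bounded interval $I$, put $Z=\int_I1\{Y_1\le y\}dy$. By the Cauchy–Schwarz inequality,

$$|\psi_Z(s+tv)|\le Ce^{-t^2/2}.$$

As $Z$ is bounded, $t\mapsto\psi_Z(s+tv)$ is the Fourier transform of a function bounded by $Ce^{-x^2/2}$. Hardy's theorem [7] states that if a function and its Fourier transform both obey this Gaussian bound, then the function is a multiple of $e^{-x^2/2}$. Hence $\psi_Z(s+tv)=\psi_Z(s)e^{-t^2/2}$, so $v\perp\mathcal S_Z$.

It follows that $E\{Z|X\}$ is a function of $P_2X$. Take $I=[y,y+\epsilon]$, divide by $\epsilon$ and let $\epsilon\downarrow0$. Then $P\{Y_1\le y|X\}$ is a function of $P_2X$ for every $y$. So $\mathcal T_1\subseteq\mathcal T_2$, and symmetry gives equality. □
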